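# Complexity of Comparing Profile Hidden Markov Models That Only Delete

Claude

*Autonomous unpublished manuscript*

**Abstract** Profile hidden Markov models have been used to describe biological sequence families since the 1990's. The simplest of them takes a binary string and deletes each symbol independently with the same probability $\delta$. In this paper we show that comparing two such models is already intractable. For every fixed rational $\delta\in(0,1)$ and every fixed rational $r\ge1$ that is not an even integer, computing their $L_r$-distance to a requested number of bits is **#P**-hard. This proves a conjecture of Lyngsø and Pedersen for rational $r$, in a class of models with no adjustable probabilities. The same hardness holds for the Kullback-Leibler, $\chi^2$ and Hellinger distances, and for the entropy of a single model. For an even integer $k$ the $L_k$-distance is computable in polynomial time, and we show that the exponent must grow linearly with $k$ unless the Exponential Time Hypothesis fails.

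**Keywords** Profile Hidden Markov Models, Deletion Channel, Distance Measures, #P Hardness

## 1 Introduction

A profile hidden Markov model describes how the members of a sequence family arise from a common template by substitutions, insertions and deletions [10]. Suppose that the template is a binary string, that there are no substitutions or insertions, and that all symbols are deleted independently with one fixed probability. We call the result a *deletion model*. It is the output distribution of the binary deletion channel on a given input. Distances between deletion models are the basis of lower bounds for trace reconstruction [1,7], and their entropies enter the definition of the capacity of the channel [13].

The comparison of sequence families motivated Lyngsø and Pedersen [11] to study distances between general hidden Markov models. They proved that the $L_1$- and $L_\infty$-distances are **NP**-hard. Extending [12], they observed that for even $k$ the $L_k$-distance between models with $n$ states can be computed in time $O(n^{3k})$. They conjectured that all other $L_r$-distances are hard, and left the Kullback-Leibler and $\chi^2$ distances open.

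Cortes, Mohri and Rastogi [3] proved **NP**-hardness for odd integers $r$, and with Riley [4] they proved that the Kullback-Leibler distance is **PSPACE**-hard for arbitrary probabilistic automata. Kiefer [9] showed that computing the $L_1$-distance to a requested number of bits is **#P**-hard, and that its strict threshold problem is undecidable. Bhattacharyya et al. [2] proved **#P**-hardness of the $L_1$-distance for product distributions, where the Kullback-Leibler, $\chi^2$ and Hellinger distances are easy. See [5] for recent work on mixtures of products.

These reductions store the instance in the transition structure or in the probabilities of the models. A deletion model offers neither possibility, so one could hope for better algorithms for it, and perhaps for wider classes of profile models. In this paper we prove the following lower bounds, for every fixed rational deletion probability in $(0,1)$ and for computation to a requested number of bits.

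- The $L_r$-distance between two deletion models is **#P**-hard for every fixed rational $r\ge 1$ that is not an even integer. This includes the variation distance.
- The Kullback-Leibler, $\chi^2$ and Hellinger distances are **#P**-hard, even when they are promised to be finite. So is the entropy of one deletion model.
- Under the Exponential Time Hypothesis there is an $\varepsilon>0$ such that, for all sufficiently large even $k$, the $L_k$-distance cannot be computed in time $O(n^{\varepsilon k})$ on inputs of length $n$.

To our knowledge, no hardness proof for non-integer $r$ has been published even for general hidden Markov models.

We take two ideas from [11]. The probability of a string is made to count the sets of a set system that contain a given set, and information about these counts is recovered from a linear combination of distances. In [11] the counting is done by parallel submodels. Our main task is to obtain it from a single string. We write a set of points as runs of ones separated by long runs of zeros. The output then reveals the surviving points up to translation, so its probability counts translates. It also reveals a little about which translate occurred. This effect is much larger than the quantity we want to measure, and we cancel it by Richardson extrapolation in the length of the two outer runs.

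In Sect. 2 we define the models and the distances. In Sect. 3 we show how a string can simulate a set system. In Sect. 4 we derive the lower bounds, and in Sect. 5 we discuss their scope.

## 2 Deletion Models

Fix a rational $\delta\in(0,1)$ and put $p=1-\delta$. The deletion model of a binary string $x$ has two states for each position $i$: a match state that emits $x_i$, and a silent delete state. A run passes through the positions in order, choosing the match state with probability $p$ and the delete state with probability $\delta$. We write $P_x(s)$ for the probability that the generated string is $s$.

We consider sums $D(P,Q)=\sum_s d(P(s),Q(s))$ for a fixed *kernel* $d$ of one of two types.

- **Type A:** $d(P,Q)=|P-Q|^r$, where $r\ge1$ is rational.
- **Type B:** $d(P,Q)$ is $P^2/Q$, $\sqrt{PQ}$, $P\ln(P/Q)$ or $-Q\ln Q$. For these kernels we put $r=1$.

We use the conventions $0^2/0=0\ln(0/Q)=0\ln0=0$. Type A gives the $r$'th power of the $L_r$-distance. The kernels of type B give, in order, one plus the $\chi^2$ distance, one minus the squared Hellinger distance, the Kullback-Leibler distance, and the entropy of $Q$. This is the usual Hellinger distance. The tractable quantity given that name in [11] is a different one, obtained from the Euclidean angle between $P$ and $Q$.

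To *compute* $D$ means to output a rational number within $2^{-q}$ of $D(P_x,P_y)$, given $x$, $y$ and $q$, with $q$ in unary. Computing $D$ and computing the corresponding distance are polynomially equivalent. Hardness refers to polynomial time Turing reductions. Constants in asymptotic notation may depend on $\delta$ and $d$, unless they are called absolute. We write $[\,\cdot\,]$ for the indicator of a condition.

Let
$$B(n,a)=\binom na p^a\delta^{n-a},\qquad \gamma(n)=\sum_a B(n,a)^r .$$
Then $(n+1)^{-r}\le\gamma(n)\le1$. Moreover $\gamma$ is non-increasing, by convexity and the identity $B(n+1,a)=\delta B(n,a)+pB(n,a-1)$. We also use Hoeffding's inequality [6]: $B(n,\cdot)$ gives mass at most $2e^{-2u^2/n}$ to the values $a$ with $|a-pn|\ge u$.

When $m$ outcomes with probabilities $(P_i,Q_i)$ are merged into one, $D$ changes by their *defect*
$$\Delta=d\Big(\sum_i P_i,\sum_i Q_i\Big)-\sum_i d(P_i,Q_i).$$

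**Lemma 1.** *The defect has the following properties.*

1. *Multiplying every $P_i$ by $\sigma>0$ and every $Q_i$ by $\tau>0$ multiplies $\Delta$ by a factor $\lambda(\sigma,\tau)$. For type A we require $\sigma=\tau$, and $\lambda=\sigma^r$. For type B, $\lambda$ is $\sigma^2/\tau$, $\sqrt{\sigma\tau}$, $\sigma$ and $\tau$, respectively.*
2. *Suppose $P_i,Q_i\in\{0,e_i\}$ with $e_i\ge0$, and for type B suppose $P_i\le Q_i$. Then $|\Delta|\le 2m^r\sum_i e_i^r$.*

*Proof.* The first claim follows by substitution. For the logarithmic kernels the additional terms are linear and cancel in $\Delta$.

The second claim follows for type A from $(\sum e_i)^r\le m^{r-1}\sum e_i^r$. For the first three kernels of type B it follows because $|d(P,Q)|\le Q$ when $P\le Q$. For the entropy kernel, $|\Delta|\le(\sum Q_i)\ln m$. □

## 3 Hiding a Set System in a String

In this section we show that an oracle for $D$ can evaluate a weighted sum of defects over all subsets of a ground set. We start by describing the deletion model of a string that encodes a set of integers.

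Let $\ell$ be sufficiently large, and let $c$, $S$ and $M$ be integers with
$$1\le c\le\ell,\qquad S=\ell^4,\qquad \ell^{27}\le M\le\ell^{28}.$$
A set $X\subseteq\{0,\dots,\ell\}$ is encoded by the string
$$x=0^M\,\beta_0\,0^S\,\beta_1\,0^S\cdots0^S\,\beta_\ell\,0^M,$$
where $\beta_z=1^c$ if $z\in X$ and $\beta_z$ is empty otherwise. Let $y$ encode $Y$ in the same way. For type A we require $|X|=|Y|$, and for type B we require $X\subseteq Y$. Put $\sigma=\delta^{c|X|}$ and $\tau=\delta^{c|Y|}$.

A point *survives* if at least one of its $c$ ones is kept. If the set of survivors is $Z=\{z_1<\dots<z_j\}\neq\emptyset$, the output is
$$0^a\,1^{o_1}\,0^{g_1}\cdots0^{g_{j-1}}\,1^{o_j}\,0^b,$$
where $o_i\ge1$ counts the ones kept at $z_i$ and $g_i\geq 0$ counts the zeros kept between $z_i$ and $z_{i+1}$. We call $Z$ together with these counts the *record* of the run. If $Z=\emptyset$, the only count is the total number of zeros kept. Under $x$, a record with $Z\ne\emptyset$ has probability
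$$[Z\subseteq X]\;\sigma\; e_Z(a,b)\prod_{i=1}^j\frac{B(c,o_i)}{\delta^c}\prod_{i=1}^{j-1}B\big(S(z_{i+1}-z_i),g_i\big),\tag{1}$$
where
$$e_Z(a,b)=B(M+Sz_1,a)\,B(M+S(\ell-z_j),b).$$
The same formula holds under $y$, with $Y$ and $\tau$. Summing the $r$'th power of the two products in (1) over all $o_i$ and $g_i$ gives the *weight*
$$w(Z)=t^{j}\prod_{i=1}^{j-1}\gamma\big(S(z_{i+1}-z_i)\big),\qquad\text{where } t=\sum_{o\ge1}\big(B(c,o)/\delta^c\big)^r .$$
We put $w(\emptyset)=1$.

A *shape* is a translation class of non-empty finite sets of integers. All members of a shape $V$ have the same weight $w(V)$. The *placements* of $V$ are its members that are contained in $X$ or in $Y$. There are at most $\ell+1$ of them. With $Z$ ranging over the placements, we define:

- $\Delta(V)$, the defect of the pairs $([Z\subseteq X],[Z\subseteq Y])$;
- $\Delta_{a,b}(V)$, the defect of the pairs $([Z\subseteq X]e_Z(a,b),\,[Z\subseteq Y]e_Z(a,b))$;
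- $\Psi_M(V)=\gamma(M)^{-2}\sum_{a,b}\Delta_{a,b}(V)$.

All three vanish if $V$ has at most one placement.

**Lemma 2.** *With one query to an oracle for $D$, we can compute $\sum_V w(V)\Psi_M(V)$ within $2^{-\Omega(\ell^3)}$ in time polynomial in $\ell$.*

*Proof.* Let $D_{\rm rec}$ be the value of $D$ on the two distributions of records. A *reduced record* is obtained by replacing a non-empty $Z$ with its shape. Let $D_{\rm red}$ be the value of $D$ on the distributions of reduced records. By (1) and Lemma 1,
$$D_{\rm red}-D_{\rm rec}=\lambda(\sigma,\tau)\,\gamma(M)^2\sum_Vw(V)\Psi_M(V).$$
The factor before the sum is at least $2^{-O(\ell^2)}$. It therefore suffices to find $D_{\rm rec}$ and $D_{\rm red}$ within $2^{-\Omega(\ell^3)}$.

We compute $D_{\rm rec}$ directly. For every kernel except entropy, the records with a given $Z\neq\emptyset$ contribute
$$d\big(\sigma[Z\subseteq X],\tau[Z\subseteq Y]\big)\;w(Z)\,\gamma(M+Sz_1)\,\gamma(M+S(\ell-z_j)),$$
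and $Z=\emptyset$ contributes $d(\sigma,\tau)\gamma(2M+S\ell)$. The product following $d$ can be summed over the non-empty subsets of any given set by dynamic programming on the largest element. Doing so for $X$, $Y$ and $X\cap Y$ yields $D_{\rm rec}$.

For entropy we use the chain rule. The counts of ones contribute $|Y|$ times the entropy of $B(c,\cdot)$. Given these counts, the counts of zeros are independent binomials, one for each maximal stretch without survivors. There are $O(\ell^2)$ possible stretches, each occurring with an explicit probability, so their expected total entropy is computable in polynomial time.

It remains to show that $D_{\rm red}$ is within $2^{-\Omega(\ell^3)}$ of $D(P_x,P_y)$, which we query with $q=\ell^3$. Call a reduced record *good* if
$$|g_i-pS(z_{i+1}-z_i)|<pS/2\quad\text{for all } i.$$
In either model this fails with probability at most $2\ell e^{-p^2S/(2\ell)}=2^{-\Omega(\ell^3)}$. In a good reduced record every $g_i$ is positive, and $g_i/(pS)$ rounds to $z_{i+1}-z_i$. Hence distinct good reduced records produce distinct strings. Identify each of them with its string, and regard the other reduced records as additional outcomes. In either model, the distributions of strings and of reduced records then have $L_1$-distance $2^{-\Omega(\ell^3)}$.

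We check that $D$ is stable under this change.

- Kernels of type A are Lipschitz on $[0,1]^2$.
- For $\sqrt{PQ}$, the Cauchy-Schwarz inequality bounds $|D(P,Q)-D(P',Q')|$ by $\|P-P'\|_1^{1/2}+\|Q-Q'\|_1^{1/2}$.
- For type B, (1) implies $P\le\kappa Q$ for every outcome, where $\kappa=\sigma/\tau=2^{O(\ell^2)}$. On this convex cone $P^2/Q$ has Lipschitz constant $O(\kappa^2)$.
- Every non-zero probability is at least $\min(p,\delta)^{|y|}$ for type B, so its logarithm is $O(|y|)$ in absolute value. The logarithmic kernels therefore have Lipschitz constant $O(|y|+\kappa)$ on the pairs that occur. This follows from the gradient when the factor before the logarithm is non-zero in both pairs, and directly from the formula otherwise.

In each case $D$ changes by $2^{-\Omega(\ell^3)}$. □

We would like to replace $\Psi_M(V)$ by $\Delta(V)$. This requires exponential accuracy, while $M$ can only be polynomially large. The next lemma supplies an expansion in $1/M$ from which we can extrapolate. Its proof iterates a summation by parts of the kind used in Stein's method [14].

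Put
$$\rho=\ell^{-12},\qquad \xi_a=a/M-p,\qquad \pi(a)=B(M,a)^r/\gamma(M),$$
and call $a$ *central* if $|\xi_a|\le\rho/4$. We have $M\rho^2\ge\ell^3$, $B^r\le B$ and $\gamma(M)\ge\ell^{-O(1)}$. Hoeffding's inequality therefore gives
$$\sum_{a:\,|\xi_a|\ge\rho/8}\frac{B(M+\alpha,a)^r}{\gamma(M)}=2^{-\Omega(\ell^3)}\qquad\text{for } 0\le\alpha\le\ell^5.\tag{2}$$

**Lemma 3.** *Let $g(\xi,\zeta,h)$ be holomorphic, with $|g|\le G$, on the polydisc $|\xi|,|\zeta|,|h|\le\rho$. For $1\le T\le\ell$ there is a polynomial $f$ of degree less than $T$, independent of $M$, such that $f(0)=g(0,0,0)$ and*
$$\Big|\sum_{a,b\text{ central}}\pi(a)\pi(b)\,g(\xi_a,\xi_b,1/M)-f(1/M)\Big|\le G\Big((640/\ell)^T+2^{-\Omega(\ell^3)}\Big).$$

*Proof.* Let $u(\xi)=(1-\xi/\delta)^r$ and $v(\xi)=(1+\xi/p)^r$. The ratio of consecutive binomial probabilities gives
$$\pi(a)\,u(\xi_a)=\pi(a+1)\,v(\xi_{a+1}).\tag{3}$$
The function $v-u$ vanishes at $0$ with derivative $r/(p\delta)\ge4$. For large $\ell$ we thus have $|v(\xi)-u(\xi)|\ge|\xi|$ and $|u(\xi)|,|v(\xi)|\le2$ on $|\xi|\le\rho$.

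Put $\eta=\rho/(8\ell)$. Starting with $g_0=g$, we construct functions $g_1,\dots,g_T$ such that $g_i$ is holomorphic and bounded by $G_i=(10/\eta^2)^iG$ on
$$|\xi|,|\zeta|\le\rho-2i\eta,\qquad |h|\le\eta .$$
Note that $\rho-2i\eta\ge3\rho/4$. Given $g_i$, define
$$\psi(\xi)=\frac{g_i(\xi,\zeta,h)-g_i(0,\zeta,h)}{v(\xi)-u(\xi)},\qquad \tilde\psi(\zeta)=\frac{g_i(0,\zeta,h)-g_i(0,0,h)}{v(\zeta)-u(\zeta)},$$
where the other arguments are suppressed. By the Schwarz lemma these functions are holomorphic and bounded by $2G_i/\eta$. Set
$$g_{i+1}=u(\xi)\frac{\psi(\xi+h)-\psi(\xi)}h+u(\zeta)\frac{\tilde\psi(\zeta+h)-\tilde\psi(\zeta)}h+\frac{g_i(0,0,h)-g_i(0,0,0)}h .$$
The singularity at $h=0$ is removable. On the next domain, Cauchy's estimate with radius $\eta$ bounds each of the first two terms by $4G_i/\eta^2$. The Schwarz lemma bounds the third by $2G_i/\eta$. Hence $|g_{i+1}|\le G_{i+1}$.

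By construction,
$$g_i=g_i(0,0,0)+h\,g_{i+1}+\big(v(\xi)\psi(\xi)-u(\xi)\psi(\xi+h)\big)+\big(v(\zeta)\tilde\psi(\zeta)-u(\zeta)\tilde\psi(\zeta+h)\big).$$
Evaluate this at $(\xi_a,\xi_b,1/M)$, multiply by $\pi(a)\pi(b)$, and sum over central $a$ and $b$. By (3), the first bracket telescopes in $a$ and the second in $b$. By (2), the boundary terms are at most $G_i2^{-\Omega(\ell^3)}$ in absolute value, and the central pairs have total mass $1-2^{-\Omega(\ell^3)}$.

Apply this identity for $i=0,\dots,T-1$. Since $M^{-i}G_i\le(640/\ell)^iG$, the lemma follows with $f(h)=\sum_{i<T}g_i(0,0,0)h^i$. □

For $1\le i\le T$ let
$$\omega_i=\frac{(-1)^{T-i}\,i^T}{i!\,(T-i)!}.$$
These are the Lagrange coefficients for evaluation at $0$ from the nodes $1,1/2,\dots,1/T$. Thus $\sum_i\omega_if(h/i)=f(0)$ for every $h$ and every polynomial $f$ of degree less than $T$. Also $\sum_i|\omega_i|\le 2^TT^T/T!\le6^T$. Define
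$$\Psi(V)=\sum_{i=1}^T\omega_i\,\Psi_{i\ell^{27}}(V).$$

For type A, call a shape *regular* if its placements in $X$ and its placements in $Y$ are either the same or differ in number. For type B, every shape is regular.

**Lemma 4.** *Let $T\le\ell$ be sufficiently large. Every shape satisfies $|\Psi(V)|\le6^T\ell^{O(1)}$, and every regular shape satisfies $|\Psi(V)-\Delta(V)|\le2^{-T}$.*

*Proof.* Let $V$ have $m$ placements, where we may assume $2\le m\le\ell+1$. Lemma 1 and the monotonicity of $\gamma$ give $|\Psi_M(V)|\le2m^{r+1}$, which proves the first claim. By Lemma 1 and (2), the pairs $a,b$ that are not both central contribute $2^{-\Omega(\ell^3)}$ to $\Psi_M(V)$.

Now let $V$ be regular. Consider the defect of the pairs $([Z\subseteq X]E_Z,[Z\subseteq Y]E_Z)$ as a function of $m$ variables $E_Z$. On the complex region $|E_Z-1|\le1/(2m)$, every non-empty sum of these variables has real part at least $1/2$. For type A, regularity implies that
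$$\sum_Z\big([Z\subseteq X]-[Z\subseteq Y]\big)E_Z$$
is either identically zero or within $1/2$ of a fixed non-zero integer. In the latter case the absolute value can be replaced by a fixed sign. For both types, the defect therefore extends from real arguments to a holomorphic function on this region, bounded by $\ell^{O(1)}$.

For central $a$ and $h=1/M$,
$$\frac{B(M+\alpha,a)}{B(M,a)}=\prod_{i=1}^{\alpha}\frac{1+ih}{1+(ih-\xi_a)/\delta}.$$
Hence $E_Z=e_Z(a,b)/(B(M,a)B(M,b))$ is a rational function of $(\xi_a,\xi_b,h)$ that does not otherwise depend on $M$. It equals $1$ at the origin. Since $\alpha\le\ell^5$, it is $1+O(\ell^{10}\rho)=1+O(\ell^{-2})$ throughout the polydisc of radius $\rho$.

Substituting these functions into the defect gives a holomorphic $g$ with $|g|\le\ell^{O(1)}$ and $g(0,0,0)=\Delta(V)$. By Lemma 1, for central $a$ and $b$,
$$\gamma(M)^{-2}\Delta_{a,b}(V)=\pi(a)\pi(b)\,g(\xi_a,\xi_b,1/M).$$
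Lemma 3 now provides a polynomial $f$ of degree less than $T$, with $f(0)=\Delta(V)$, such that
$$|\Psi_M(V)-f(1/M)|\le\ell^{O(1)}(640/\ell)^T+2^{-\Omega(\ell^3)}\le12^{-T}.$$
Applying the coefficients $\omega_i$ proves the second claim. □

We can now encode set systems. A *table* consists of $N$ rows $(A_i,B_i)$ with $A_i,B_i\subseteq\{0,\dots,n\}$. For $U\subseteq\{0,\dots,n\}$, let $\Delta(U)$ be the defect of the $N$ pairs $([U\subseteq A_i],[U\subseteq B_i])$. A table is *admissible* if the following holds.

- For type A: for every $U$, the sets $\{i:U\subseteq A_i\}$ and $\{i:U\subseteq B_i\}$ are equal or have different sizes.
- For type B: $A_i\subseteq B_i$ for every $i$.

**Proposition 1.** *For all sufficiently large $n$ and all $1\le N\le2^n$ there are numbers $t,\theta=2^{\Theta(n^3)}$ and weights $\hat w(U)$, for $U\subseteq\{0,\dots,n\}$, with the following properties.*

1. *$(t\,2^{-O(n)})^{|U|}\le\hat w(U)\le t^{|U|}$.*
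2. *If $a-1,a+1\in U$ and $a\notin U$, then $\hat w(U\cup\{a\})=\theta\,\hat w(U)$.*
3. *Each of $t$, $\theta$ and $\hat w(U)$ can be computed within $2^{-q}$ in time polynomial in $N$, $n$ and $q$.*
4. *Given an admissible table with $N$ rows and an oracle for $D$, we can compute $\sum_U\hat w(U)\Delta(U)$ within $2^{-n^6}$ in time polynomial in $N$ and $n$.*

*The degrees of the polynomial time bounds are absolute. The queries satisfy $|x|=|y|$ for type A, and $x$ is a subsequence of $y$ for type B.*

*Proof.* We place the table on a grid in which a large set can be translated only by moving it from one row to another. Put
$$c=n^3,\quad T=2n^6,\quad N'=(n+2)N,\quad R=(n+2)N',\quad J=4R+2T.$$
The set $\mathcal S_m=\{i+2mi^2:1\le i\le m\}$ is a Sidon set, meaning that each non-zero difference occurs at most once. Indeed, the sum of its $i$'th and $j$'th elements determines $i+j$ and $i^2+j^2$.

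The grid has $N'$ rows, with coordinates $\mathcal S_{N'}$. Its columns are $0,\dots,n$ and the $J$ *padding columns* $n+\mathcal S_J$. If $H$ is the largest column, the cell with row coordinate $s$ and column $a$ is the integer $(2H+1)s+a$. Let $\ell$ be the largest cell. Then $c,T\le\ell$, and $\ell$ is bounded by an absolute power of $Nn$. In particular $\ell=2^{O(n)}$.

In the $i$'th row, for $i\le N$, the set $X$ contains the columns $A_i$ and all padding columns. The set $Y$ contains $B_i$ and all padding columns. For type A we make $|X|=|Y|$ by adding cells to the smaller set, at most one from each of the remaining $(n+1)N$ rows.

Take $t$ and $w$ as defined above for these values of $c$ and $\ell$. We have
$$\big((1-\delta^c)/c\big)^r\,\delta^{-cr}\le t\le\delta^{-cr},$$
so $t=2^{\Theta(n^3)}$. Every factor $\gamma$ in a weight lies between $\gamma_0=(S\ell+1)^{-r}=2^{-O(n)}$ and $1$. With $I$ ranging over the sets of padding columns, define
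$$E=\sum_Iw(I),\qquad \hat w(U)=\frac1E\sum_Iw(U\cup I),\qquad\theta=\frac{t\,\gamma(S)^2}{\gamma(2S)}.$$
The ratio $w(U\cup I)/w(I)$ is $t^{|U|}$ times at most $|U|$ factors $\gamma$, which proves property 1. Property 2 follows from the definition of $w$, and property 3 follows by dynamic programming. Moreover,
$$E\ge(t\gamma_0)^J\ge t^{J/2}=t^{2R+T}.\tag{4}$$

Call a set or shape *large* if it has more than $R$ points. The difference of two cells determines both their row difference and their column difference. A given non-zero column difference occurs for at most $n+2$ pairs of columns: at most $n+1$ whose smaller member is in $\{0,\dots,n\}$, and at most one pair of padding columns. A translation that moves a large subset of the grid into the grid must therefore have column difference zero. If the translation is non-zero, the Sidon property of the rows forces the subset to lie in a single row.

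Consequently, every large shape with at least two placements is the shape of a unique large set of columns $U\cup I$. The placements of the shape of any large $U\cup I$ are its copies in the rows $i\le N$ with $U\subseteq A_i$ or $U\subseteq B_i$. Such a shape is regular by admissibility, and its defect is $\Delta(U)$.

There are at most $(\ell+2)^R\le t^R$ subsets of $\{0,\dots,\ell\}$ that are not large, and each has weight at most $t^R$. This bounds both the remaining shapes and the remaining sets $U\cup I$. Also $|\Delta(U)|\le\ell^{O(1)}$ by Lemma 1. Lemma 4 and (4) now give
$$\Big|\frac1E\sum_Vw(V)\Psi(V)-\sum_U\hat w(U)\Delta(U)\Big|\le2^{-T}(1+t)^{n+1}+t^{-T}6^T\ell^{O(1)}\le2^{-n^6-1}.$$
By $T$ applications of Lemma 2 we can compute the first term on the left within $2^{-\Omega(\ell^3)}$. This proves property 4. All string lengths, precisions and numbers of operations are bounded by a constant times an absolute power of $\ell$. □

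## 4 Comparing Deletion Models

We first treat the kernels that are not polynomials. Where [11] inverts a matrix of point-wise distances, we take a single finite difference of high order. This suppresses every set that violates a constraint.

**Proposition 2.** *Fix a rational $\delta\in(0,1)$ and a kernel that is either of type B, or of type A with $r$ not an even integer. Computing $D(P_x,P_y)$ for binary strings $x$ and $y$ is **#P**-hard. This holds even if $|x|=|y|$ for type A, and even if $x$ is a subsequence of $y$ for type B.*

*Proof.* We reduce from counting the vertex covers of a graph, i.e. the satisfying assignments of a monotone 2-CNF formula, which is **#P**-hard [15]. Let the vertices be $1,\dots,\nu$, with $\nu$ sufficiently large, and put $n=2\nu$.

The *constraints* are the singletons $\{0\},\{2\},\dots,\{n\}$ and the pairs $\{2u-1,2v-1\}$ for the edges $\{u,v\}$. Let $\mu(U)$ be the number of constraints disjoint from $U$. Then $\mu(U)=0$ exactly when $U$ contains $U_0=\{0,2,\dots,n\}$ and its odd elements represent a vertex cover. If $C_i$ is the number of vertex covers of size $i$, property 2 of Proposition 1 gives
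$$\sum_{U:\,\mu(U)=0}\hat w(U)=\hat w(U_0)\sum_{i=0}^\nu C_i\theta^i.\tag{5}$$

Put $L=n^5$ and $K=2L+3$. Let $\iota=0$ for type A and $\iota=1$ for type B. For each $j=0,\dots,L+1$ we form a table with the following rows, where *full* means equal to $\{0,\dots,n\}$.

- For each constraint there are $2K$ rows in which $A_i$ is empty and $B_i$ is the complement of the constraint.
- There are $2L+2$ further rows in which $A_i$ is empty. In $2j$ of them $B_i$ is full, and in the others it is empty.
- There is one row in which $A_i$ is full. In this row $B_i$ is full if $\iota=1$ and empty if $\iota=0$.

The number of rows is $O(n^7)$ and does not depend on $j$, so all these tables have the same weights $\hat w$.

The empty set lies in every $A_i$ and every $B_i$, and its defect does not depend on $j$. A non-empty $U$ lies in exactly one $A_i$ and in $2s+\iota$ of the $B_i$, where $s=K\mu(U)+j$. Hence the tables are admissible, and for $U\ne\emptyset$,
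$$\Delta(U)=\varphi(s)-d(1,\iota)-2s\,d(0,1),\qquad\text{where }\varphi(s)=d(1,2s+\iota).$$
Let $F(j)=\sum_U\hat w(U)\Delta(U)$ for the $j$'th table, and let $\nabla$ denote the forward difference. Since $\nabla^L$ annihilates affine functions, for $j_0\in\{0,1\}$ we get
$$\nabla^LF(j_0)=\sum_{U\ne\emptyset}\hat w(U)\,\nabla^L\varphi\big(K\mu(U)+j_0\big).\tag{6}$$

We claim that $j_0$ can be chosen so that, for all integers $s\ge K+j_0$,
$$|\nabla^L\varphi(j_0)|\ge K^{-L-1}\qquad\text{and}\qquad|\nabla^L\varphi(s)|\le2^{r-L}\,|\nabla^L\varphi(j_0)|.\tag{7}$$

For type A with $r$ an odd integer, take $j_0=0$. On the non-negative integers, $\varphi(s)=(2s-1)^r+2[s=0]$. As $L>r$, the difference $\nabla^L\varphi$ is $\pm2$ at zero and vanishes at every positive integer.

In all other cases take $j_0=1$. For real $s\ge1$ the function $\varphi$ is one of
$$(2s-1)^r,\quad(2s+1)^{-1},\quad(2s+1)^{1/2},\quad-\ln(2s+1),\quad-(2s+1)\ln(2s+1),$$
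where $r$ is not an integer in the first case. Its $L$'th derivative is $\kappa_L(2s\pm1)^{e-L}$, with $e=r,-1,\frac12,0,1$ respectively, and with $|\kappa_L|\ge1$ for large $L$. By the mean value theorem for finite differences, $\nabla^L\varphi(s)$ equals this derivative at some point of $[s,s+L]$. The base of the power lies between $1$ and $K$ when $s=1$, and is at least $2K$ when $s\ge K+1$. Since $-1\le e\le r$, this proves (7).

Now compute the values $F(j)$ by Proposition 1, and divide (6) by $\nabla^L\varphi(j_0)$. By (7), the result differs from (5) by at most
$$2^{r-L}(1+t)^{n+1}+2^LK^{L+1}2^{-n^6}=2^{-\Omega(n^5)}.$$
As $\hat w(U_0)\ge1$, we obtain $\sum_iC_i\theta^i$ within $1/8$. The $C_i$ are integers between $0$ and $2^\nu$, while $\theta=2^{\Theta(n^3)}$ is available to any polynomial number of bits. We can therefore recover $C_\nu,\dots,C_0$ in turn, by dividing by $\theta^i$, rounding and subtracting. Their sum is the number of vertex covers. □

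Each of these sums can also be computed with a **#P** oracle, since it has exponentially many terms and each term can be approximated in polynomial time. Together with the algorithm for even exponents [3,11], this gives a classification.

**Corollary 1.** *Fix rational numbers $\delta\in(0,1)$ and $r\ge1$. The $L_r$-distance between binary deletion models is computable in polynomial time if $r$ is an even integer, and is polynomial time equivalent to **#P** otherwise. The Hellinger distance, the entropy, and the Kullback-Leibler and $\chi^2$ distances on inputs where they are finite, are also polynomial time equivalent to **#P**.*

For an even integer $r=k$ the function $\varphi$ is a polynomial, and (6) vanishes. However, the $k$'th power still couples $k$ rows of a table. This is enough for a split-and-list reduction in the style of Williams [16]. The Exponential Time Hypothesis [8] states that there is an $s_0>0$ such that 3-SAT with $\nu$ variables and $m$ clauses cannot be decided in time $2^{s_0\nu}m^{O(1)}$.

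**Proposition 3.** *Assume the Exponential Time Hypothesis. There is an $\varepsilon>0$ such that, for every fixed rational $\delta\in(0,1)$ and every sufficiently large even $k$, the distance $\|P_x-P_y\|_k$ cannot be computed within $2^{-q}$ in time $O\big((|x|+|y|+q)^{\varepsilon k}\big)$.*

*Proof.* Take a formula with sufficiently many variables. We may assume that every variable occurs and that every clause has three distinct variables. Let $n=7m$. Identify $1,\dots,n$ with the pairs consisting of a clause and an assignment to its three variables that satisfies it.

Split the variables into $k$ groups of size at most $\lceil\nu/k\rceil$. Create one row $i$ for each group and each assignment to that group. Let $W_i\subseteq\{1,\dots,n\}$ consist of the pairs that do not contradict this assignment. There are $N\le k2^{\lceil\nu/k\rceil}\le2^n$ rows. A complete assignment $\alpha$ selects one row from each group. The intersection $W(\alpha)$ of their sets has exactly one element for each clause that $\alpha$ satisfies.

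For $\Gamma\subseteq\{1,\dots,k\}$, form the table in which $A_i=W_i$ if the group of row $i$ belongs to $\Gamma$. All other $A_i$, and all $B_i$, are empty. This table is admissible for the kernel $|P-Q|^k$, and $\Delta(\emptyset)=0$. For $U\ne\emptyset$, let $\mu_g(U)$ count the rows $i$ of group $g$ with $U\subseteq W_i$. Then
$$\Delta(U)=\Big(\sum_{g\in\Gamma}\mu_g(U)\Big)^k-\sum_{g\in\Gamma}\mu_g(U).$$
Summing over $\Gamma$ with signs $(-1)^{k-|\Gamma|}$ leaves $k!\prod_g\mu_g(U)$. Thus $2^k$ applications of Proposition 1 give, with error $o(1)$,
$$\sum_{U\ne\emptyset}\hat w(U)\prod_{g=1}^k\mu_g(U)=\sum_\alpha\ \sum_{\emptyset\ne U\subseteq W(\alpha)}\hat w(U).$$
If the formula is satisfiable, this is at least $t^m2^{-O(n^2)}$. Otherwise it is at most $2^{\nu+m}t^{m-1}$. Since $t=2^{\Theta(n^3)}$, comparison with $t^{m-1/2}$ decides satisfiability.

The running time of the reduction, including the lengths of its queries, is $O((Nn)^C)$ for an absolute constant $C$. An algorithm as in the statement would decide 3-SAT in time
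$$O\big((Nn)^{C+C\varepsilon k}\big)=2^{C(1/k+\varepsilon)\nu}m^{O(1)}.$$
This contradicts the hypothesis when $\varepsilon<s_0/(2C)$ and $k>2C/s_0$. □

## 5 Conclusion

For rational exponents, the boundary conjectured in [11] between easy and hard $L_r$-distances is already present in binary profile models that only delete, at any fixed rational rate in $(0,1)$. The Kullback-Leibler and $\chi^2$ distances are hard in the same class. Under the Exponential Time Hypothesis, the exponent in the $O(n^{3k})$ bound for even $k$ can be improved by at most a constant factor. All of these lower bounds pass to every class of hidden Markov models that contains the deletion models.

The results concern computation to many bits. Some such restriction is to be expected, since the variation distance between deletion models can be estimated within any inverse polynomial additive error by sampling. Our proofs do not cover models in which insertions or substitutions are required to occur at fixed positive rates, and they do not determine the best constant in the exponent for even $k$.
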